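# Minimax Rates for Treatment Effect Measures with Binary Outcomes under Treatment-Independent Missingness Not At Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider trials with a binary outcome that is missing not at random, where missingness is independent of treatment given the outcome and $d$ continuous covariates. The formula that identifies the two risks in this model is singular wherever the treatment has no effect. We find minimax rates for covariate-averaged effect measures with no lower bound on the effect. We assume positivity, a bounded covariate density, and $s$-Hölder treatment, outcome and missingness probabilities.

If $s>d/4$, every real-analytic contrast of the two risks that vanishes under no effect can be estimated at rate $n^{-1/2}$. If $s<d/4$ and the density is also $s$-Hölder and bounded below, the measures built on an analytic link function fall into two classes. Up to an additive constant, the links $a\log p+b\log(1-p)$ form the first class, and they keep their complete-data rate $n^{-4s/(4s+d)}$. Every other link, including that of the average treatment effect, has the slower rate $n^{-3s/(2s+d)}$, up to logarithms, and has no estimator that is regular at the null. Among links that treat success and failure symmetrically, only multiples of the logit are in the first class.

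## 1 Introduction

Randomization protects a treatment comparison only as far as the outcomes are recorded. Patients often leave a trial because they are doing badly, or because they have recovered. The outcome is then missing not at random (MNAR), and methods that assume missingness at random (MAR) are biased.

Ruiz de Villa & Badiella (2025) describe four causal diagrams for such trials. In each one, a vector $W$ of covariates, intercurrent events or patient-reported dropout probabilities makes the availability $A$ of a binary outcome $O$ independent of the treatment $T$ given $(W,O)$. For categorical $W$, they derive estimators of the average treatment effect (ATE) and of the average conditional log-odds ratio (AC-LOR).

Their ATE estimator divides by a quantity that vanishes in any stratum where the treatment has no effect, and they handle such strata with bounds and a smoothing heuristic. The difficulty is common. With a continuous covariate, an effect that changes sign must vanish somewhere, and many trials have small effects everywhere.

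This leaves two questions. How accurately can a treatment effect be estimated when nothing is assumed about its size? Does the answer depend on the scale on which the effect is measured? Under positivity and $s$-Hölder smoothness in dimension $d$ (Assumptions 1 and 2), we obtain the following results.

- For $s>d/4$, we construct an estimator with error of order $n^{-1/2}$ for every analytic effect measure. The bound is uniform over null, weak and sign-changing effects, and the covariate density need only be bounded.
- For $s<d/4$ and a smooth positive density, the minimax rate of the ATE is $n^{-3s/(2s+d)}$ up to logarithms. That of the AC-LOR is $n^{-4s/(4s+d)}$, which is polynomially faster.
- Every measure built on an analytic link behaves like one of these two, and an explicit criterion says which. For $s>d/4$, the same criterion decides whether an estimator can be regular at the null.
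- For $s<d/4$ and a density that is only bounded above, all analytic effect measures have rate $n^{-2s/d}$, up to logarithms.

Section 2 reviews earlier work and sets up the model. Section 3 states the results and describes the estimators. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The treatment as a shadow variable

### 2.1 Earlier work on identification and minimax estimation

A shadow variable is associated with the outcome but excluded from the missingness mechanism. Identification by such variables appears in Ma et al. (2003) and D'Haultfœuille (2010), and the graphical language is that of Mohan et al. (2013). Chen et al. (2023) use the treatment in this role. Zuo & Yang (2026) observe that a null conditional effect stays identified although the two risks do not, so identification at the null is known.

Li et al. (2023) and Bennett et al. (2022) estimate identified linear functionals of unidentified nuisance functions through a dual equation. Their theory requires solvability and nuisance rate conditions. Bücker (2026) studies how inference deteriorates as a shadow variable weakens. We are not aware of earlier minimax rates in the present model that are uniform in the size of the effect. The invariance of odds ratios under outcome-dependent selection is classical (Edwards, 1963; Prentice & Pyke, 1979; Bartlett et al., 2015).

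For smooth integral functionals, the threshold $s=d/4$ and the rate $n^{-4s/(4s+d)}$ go back to Bickel & Ritov (1988), Birgé & Massart (1995) and Kerkyacharian & Picard (1996). For MAR problems, see Robins et al. (2009, 2017) and Liu et al. (2017). In that literature, $n^{-3s/(2s+d)}$ is the bias of a second-order estimator, and higher-order corrections remove it. We show that for the ATE under MNAR no estimator removes it, beyond logarithmic factors. Rough covariate densities are known to slow estimation in related problems (Aronow & Lopatto, 2026; Hou & Li, 2026).

Our lower bounds use moment matching, as in Lepski et al. (1999), Cai & Low (2011) and Zeng et al. (2024). The regularity argument is that of van der Vaart (1991) and Hirano & Porter (2012). The upper bound borrows iterate averaging from Polyak & Juditsky (1992), independent nuisance fits from Newey & Robins (2018), and truncation over pairs of resolution levels from Robins et al. (2017). Its main additional ingredients are Lemmas 1 and 2.

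### 2.2 The model and the effect measures

We observe $n$ independent copies of $Z=(W,T,O^*)$. Here $W\in[0,1]^d$ has density $f$, the variables $T,O,A$ are binary, and $O^*$ equals $O$ if $A=1$ and is missing otherwise. Write

$$e_t(w)=P(T=t\mid w),\qquad p_t(w)=P(O=1\mid T=t,w),\qquad \pi_o(w)=P(A=1\mid O=o,w),$$

and $\tau=p_1-p_0$. When $T\perp\!\!\!\perp A\mid W,O$, the observed probabilities are

$$a_t:=P(O^*=1\mid T=t,w)=\pi_1p_t,\qquad b_t:=P(O^*=0\mid T=t,w)=\pi_0(1-p_t). \tag{1}$$

Recovering the risks from (1) requires inverting

$$M=\begin{pmatrix}a_0&b_0\\a_1&b_1\end{pmatrix},\qquad \det M=-\pi_0\pi_1\tau .$$

**Definition 1.** An *effect measure* is a real-analytic function $m$ on $(0,1)^2$, not identically zero, with $m(p,p)=0$ for all $p$. We put

$$\psi_m(P)=E\,m\{p_0(W),p_1(W)\},\qquad G_m(p)=p(1-p)\,\frac{\partial m}{\partial p_1}(p,p).$$

The measure is of *difference type* if $G_m$ is not affine. It is of *ratio type* if $m=H\{p_1/p_0,\,(1-p_1)/(1-p_0)\}$ for some $H\in C^\infty((0,\infty)^2)$.

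The types are exclusive, since a ratio type measure has $G_m(p)=(1-p)\,\partial_1H(1,1)-p\,\partial_2H(1,1)$. In a randomized trial with baseline covariates $W$, the choice $m=p_1-p_0$ gives the ATE, which is of difference type. The choice $m=\operatorname{logit}p_1-\operatorname{logit}p_0$ gives the AC-LOR, which is of ratio type.

The following family explains the role of $G_m$. For $p\in(2/5,3/5)$ and $|u|\le 1/10$, let $P_{u,p}$ have $f=1$, $e_t=1/2$ and

$$p_0=p,\qquad p_1=p+up(1-p),\qquad \pi_1=\frac1{4p},\qquad \pi_0=\frac1{4(1-p)}. \tag{2}$$

Then

$$a_0=b_0=\frac14,\qquad a_1=\frac{1+u(1-p)}4,\qquad b_1=\frac{1-up}4,\qquad \psi_m=uG_m(p)+O(u^2). \tag{3}$$

The observed law is affine in $(u,up)$. The leading term of the effect is linear in these two coordinates exactly when $G_m$ is affine.

At $u=0$ the observed law does not depend on $p$. An analytic $m$ that is not constant on the diagonal is therefore not identified, so the condition $m(p,p)=0$ loses nothing but an additive constant.

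## 3 Minimax estimation under MNAR with binary outcomes

### 3.1 Assumptions

Fix $s>0$, $0<\kappa\le1/4$ and $L\ge2$. Let $\|\cdot\|_{C^s}$ be the Hölder norm (Section 6.1).

**Assumption 1.** $T\perp\!\!\!\perp A\mid W,O$.

**Assumption 2.** The functions $e_t,p_t$ take values in $[\kappa,1-\kappa]$, and the $\pi_o$ take values in $[\kappa,1]$. All have $C^s$ norm at most $L$, and $f\le L$.

Let $\mathcal B_s$ be the class of laws satisfying both assumptions. Let $\mathcal S_s$ be the subclass in which also $f\ge\kappa$ and $\|f\|_{C^s}\le L$. Neither class bounds $|\tau|$ from below or restricts its sign.

The propensity may be unknown, as it is after conditioning on an intercurrent event. If $W$ contains reported dropout probabilities, we do not assume that they equal $1-\pi_o$. Components of $W$ with a fixed finite number of levels can be treated level by level.

The minimax risk over a class $\mathcal P$ is

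$$R_n(m,\mathcal P)=\inf_{\hat\psi}\sup_{P\in\mathcal P}\big\{E_P(\hat\psi-\psi_m(P))^2\big\}^{1/2}.$$

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $(d,s,\kappa,L,m)$. The estimators may use these quantities. Bounds on $R_n$ are for all sufficiently large $n$.

### 3.2 Minimax rates for effect measures

The main result is the following. It is proved in Sections 6.5 and 6.6.

**Theorem 1.** *Let $m$ be an effect measure.*

1. *If $s>d/4$, then $R_n(m,\mathcal S_s)\asymp R_n(m,\mathcal B_s)\asymp n^{-1/2}$. If $s=d/4$, both risks lie between $cn^{-1/2}$ and $C(\log n)^4n^{-1/2}$.*
2. *If $s<d/4$ and $m$ is of difference type, then*
$$c(\log n)^{-2}\,n^{-3s/(2s+d)}\le R_n(m,\mathcal S_s)\le C(\log n)^3\,n^{-3s/(2s+d)}.$$
*The upper bound holds for every effect measure. The lower bound holds even if it is known that $f=1$, $e_t=1/2$ and $\tau\ge0$.*
3. *If $s<d/4$ and $m$ is of ratio type, then $R_n(m,\mathcal S_s)\asymp n^{-4s/(4s+d)}$. The lower bound holds for every non-affine effect measure, even with no missing outcomes.*
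4. *If $s<d/4$, then*
$$c(\log n)^{-2}\,n^{-2s/d}\le R_n(m,\mathcal B_s)\le C(\log n)^3\,n^{-2s/d}.$$

The two types also differ in smooth models, where their rates agree. Call an estimator *regular at the null* if, under $P_{\xi/\sqrt n,\,p}$, the variable $\sqrt n(\hat\psi-\psi_m)$ has a limit law that is the same for all $\xi\in\mathbb R$ and $p\in(2/5,3/5)$.

**Theorem 2.**

1. *If $m$ is of ratio type and $s>d/4$, some estimator satisfies*
$$\hat\psi-\psi_m(P)=\frac1n\sum_{i=1}^n\phi_P(Z_i)+o(n^{-1/2})$$
*in $L^2$, uniformly over $\mathcal S_s$, with $\phi_P$ centered and uniformly bounded. It is regular at the null.*
2. *If $m$ is of difference type, no estimator is regular at the null.*

For measures built on a link function, the two types are exhaustive.

**Corollary 1.** *Let $m=h\{\ell(p_1)-\ell(p_0)\}$. Assume that $\ell$ is non-constant and real-analytic on $(0,1)$, and that $h$ is real-analytic on $\mathbb R$ with $h(0)=0\ne h'(0)$. If*
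$$\ell(p)=a\log p+b\log(1-p)+\text{constant},$$
*then $m$ is of ratio type. Otherwise it is of difference type. In particular, suppose that $\ell(1-p)=-\ell(p)$ and $s<d/4$. Then the rate $n^{-4s/(4s+d)}$ is attainable over $\mathcal S_s$ if and only if $\ell$ is a multiple of the logit.*

The slower rate requires both MNAR missingness and small effects.

**Corollary 2.** *Let $s<d/4$. Every effect measure can be estimated at rate $n^{-4s/(4s+d)}$ over the subclass of $\mathcal S_s$ with $\pi_0=\pi_1$ (MAR), and over the subclass with $|\tau|\ge\kappa$ everywhere.*

These three statements are proved in Section 6.7.

### 3.3 The estimator for a general effect measure

The first step expresses $\psi_m$ through linear systems with observable coefficients. The systems may be singular, but they always have smooth bounded solutions.

**Lemma 1.** *For each effect measure $m$ there are known real symmetric matrices $Q_v(T,O^*)$ of fixed size, continuous in $v\in[0,1]^2$, with the following property. For every $P\in\mathcal B_s$ there are vector functions $\theta_v$, with first coordinate $1$ and $\|\theta_v\|_{C^s}\le C$, and scalar functions $\varphi_v$, such that*

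$$E(Q_v\mid W=w)\,\theta_v(w)=(\varphi_v(w),0,\dots,0)^\top,\qquad \int_{[0,1]^2}\varphi_v(w)\,dv=m\{p_0(w),p_1(w)\}.$$

The second step estimates the value of such a system without inverting anything. The system is indefinite, so stochastic approximation with a real step size can diverge. We use an imaginary step size, which makes the mean update nearly unitary.

For a square-integrable complex random vector $y$, put

$$[y]=\|E\,yy^*\|_{\mathrm{HS}}^{1/2},$$

where HS denotes the Hilbert–Schmidt norm. For a random real matrix $K$, let $\sigma(K)$ be the least constant with $[Ky]\le\sigma(K)[y]$ for every $y$ independent of $K$. Measuring covariances in this norm, rather than by their trace, is what gives the threshold $d/4$ in place of $d/2$.

**Lemma 2.** *Let $B_1,\dots,B_{3N}$ be i.i.d. bounded real symmetric matrices with mean $B$ and $\sigma(B_1)\le\sigma_0$, where $\sigma_0>0$. Let $y_0$ be a known real unit vector. Suppose that a real vector $y_*$ and a real number $\psi$ satisfy*

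$$y_0^\top y_*=1,\qquad \|y_*\|\le R,\qquad \|By_*-\psi y_0\|\le\delta .$$

*Put $I_0=I-y_0y_0^\top$ and $\gamma=(4\sigma_0\sqrt N+N\delta)^{-1}$. With $\mathrm i=\sqrt{-1}$, define*

$$y_k=y_{k-1}+\mathrm i\gamma I_0B_ky_{k-1}\quad(1\le k\le N),\qquad \bar y=\frac1N\sum_{k=0}^{N-1}y_k. \tag{4}$$

*Compute $\bar y'$ in the same way from the next $N$ matrices, and let $\hat B$ be the average of the last $N$. Then $\hat\psi=\operatorname{Re}(\bar y^\top\hat B\bar y')$ satisfies*

$$\{E(\hat\psi-\psi)^2\}^{1/2}\le 716\,R^2\big(\sigma_0/\sqrt N+\delta\big).$$

In Section 6.5, each patient contributes one matrix $B_k$, obtained by expanding $Q_v$ in piecewise polynomials. The estimator of $\psi_m$ is the integral over $v$ of the resulting estimates.

### 3.4 The estimator for ratio type measures

By (1), $p_1/p_0=a_1/a_0$ and $(1-p_1)/(1-p_0)=b_1/b_0$. A ratio type measure is therefore a smooth function of the observed law, even at $\tau=0$. Let $q(w)\in\mathbb R^6$ have coordinates $q_z(w)=f(w)P\{(T,O^*)=z\mid w\}$. The next lemma is of the kind proved by Birgé & Massart (1995) and Kerkyacharian & Picard (1996). Section 6.4 proves the version we need.

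**Lemma 3.** *Let $F\in C_c^\infty(\mathbb R^6)$ and $\Psi=\int F(q)$. The following hold uniformly over $\mathcal S_s$, with constants also depending on $F$.*

1. *If $s<d/4$, some estimator of $\Psi$ has root mean squared error at most $Cn^{-4s/(4s+d)}$.*
2. *If $s>d/4$, some estimator of $\Psi$ has the expansion in Theorem 2(1), where $\phi_P$ is $\partial_{(T,O^*)}F(q(W))$ minus its mean.*

## 4 Examples

Corollary 1 classifies the usual measures for binary outcomes.

| Measure | $G_m(p)$ | Type |
|---|---|---|
| Log-odds ratio | $1$ | ratio |
| Log-risk ratio | $1-p$ | ratio |
| Efficacy, $1-p_1/p_0$ | $p-1$ | ratio |
| Yule's $Q$ | $1/2$ | ratio |
| Risk difference | $p(1-p)$ | difference |
| Cohen's arcsine difference | $\sqrt{p(1-p)}$ | difference |
| Complementary log-log difference | $-p/\log(1-p)$ | difference |

Consider Lipschitz functions, so that $s=1$. With up to three continuous covariates, all these measures can be estimated at rate $n^{-1/2}$. With eight covariates, the exponent over $\mathcal S_1$ is $1/3$ for the ratio type and $3/10$ for the difference type. Over $\mathcal B_1$ it is $1/4$ for both.

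## 5 Discussion

Under Assumptions 1 and 2, a vanishing treatment effect does not force the analyst to settle for bounds on the ATE. For $s>d/4$, Theorem 1 and Chebyshev's inequality give uniformly valid confidence intervals of length $O(n^{-1/2})$. The singularity costs regularity at the null and, for $s<d/4$ with a smooth density, a power of $n$. The AC-LOR pays neither cost, which supports the attention that Ruiz de Villa & Badiella (2025) give it.

The results have several limitations. First, parts (2) and (4) of Theorem 1, and the case $s=d/4$, leave logarithmic gaps. The lower bound in part (4) uses densities that are not bounded away from zero.

Second, some measures not built on a link, such as $(p_1-p_0)^2$, are of neither type. Parts (1) and (4) cover them. Over $\mathcal S_s$ with $s<d/4$, we only place their rate between those of parts (2) and (3).

Third, we use one known smoothness index for all functions. The constants are large, and we have not studied finite-sample performance.

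Finally, if $W$ includes a post-randomization event, then $\psi_m$ is a contrast adjusted for that event. Our results do not cover the total effect in that case.

## 6 Appendix

### 6.1 Hölder norms and projections

Let $s_0=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$. We use the standard inequalities

$$\|gg'\|_{C^s}\le C\|g\|_{C^s}\|g'\|_{C^s},\qquad \|F\circ g\|_{C^s}\le C_F(1+\|g\|_{C^s})^{s_0+1}\quad(F\in C_c^\infty).$$

A level-$j$ cube is a dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection in $L^2[0,1]^d$ onto functions that are polynomials of degree at most $s_0$ on each level-$j$ cube. It acts coordinatewise on vectors and matrices. Its kernel $\Pi_j(w,w')$ is bounded by $C2^{jd}$ and vanishes unless $w$ and $w'$ share a level-$j$ cube. Taylor's theorem gives

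$$\|g-\Pi_jg\|_\infty\le C2^{-js}\|g\|_{C^s}. \tag{5}$$

The operators $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$ are mutually orthogonal projections that sum to the identity.

### 6.2 Proof of Lemma 1

*Step 1: reduction to a rational function.* The function $m$ extends holomorphically to $\Omega\times\Omega$ for a convex complex neighborhood $\Omega$ of $[\kappa,1-\kappa]$. So does

$$\frac{m(p_0,p_1)}{p_1-p_0}=\int_0^1\frac{\partial m}{\partial p_1}\{p_0,\,p_0+t(p_1-p_0)\}\,dt .$$

Apply Cauchy's formula in each variable, on a smoothly parametrized ellipse in $\Omega$ surrounding $[\kappa,1-\kappa]$. Since $m$ is real, this gives

$$m(p_0,p_1)=\int_{[0,1]^2}\varphi_v\,dv,\qquad \varphi_v=\operatorname{Re}\frac{\omega\,\tau}{(z_0-p_0)(z_1-p_1)}.$$

Here $\omega,z_0,z_1$ are known continuous functions of $v$, and $|z_t-p_t|\ge c$.

*Step 2: a stationary point.* Fix $v$ and $w$. Define the columns $\mathbf 1=(1,1)^\top$ and $g=(1/\pi_1,1/\pi_0)^\top$, and the rows

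$$\alpha_t=(a_t,0),\qquad \beta=\alpha_1-\alpha_0=(\pi_1\tau,0),\qquad r=(p_1-1,\;1-p_0).$$

From (1) we get $Mg=\mathbf 1$, $\alpha_tg=p_t$, $rM=\beta$ and $r\mathbf 1=\beta g=\tau$. Hence $N_t=z_tM-\mathbf 1\alpha_t$ satisfies

$$N_tg=(z_t-p_t)\mathbf 1,\qquad rN_t=(z_t-p_t)\beta. \tag{6}$$

For columns $x_0,x_1$ and rows $r_0,r_1$ in $\mathbb C^2$, let

$$\Lambda=\beta x_1+r_0(\mathbf 1-N_0x_0)+r_1(Mx_0-N_1x_1).$$

Its stationarity equations are

$$N_0x_0=\mathbf 1,\qquad N_1x_1=Mx_0,\qquad r_1N_1=\beta,\qquad r_0N_0=r_1M.$$

Put $k_t=1/(z_t-p_t)$. By (6), these equations hold at

$$x_0=k_0g,\qquad x_1=k_0k_1g,\qquad r_1=k_1r,\qquad r_0=k_0k_1r.$$

At this point $\operatorname{Re}(\omega\Lambda)=\varphi_v$. No division by $\tau$ has occurred.

*Step 3: observable coefficients.* Let $x\in\mathbb R^{17}$ consist of a $1$ followed by the real and imaginary parts of the arguments of $\Lambda$. Then

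$$\operatorname{Re}(\omega\Lambda)=x^\top(K+K_0+K_1)x$$

for real symmetric matrices, where $K$ is known and $K_t$ is a known linear function of $(a_t,b_t)$. Introduce variables $\zeta_t,\nu_t\in\mathbb R^{17}$, and replace $x^\top K_tx$ by

$$x^\top\zeta_t+e_t\,\nu_t^\top(K_tx-\zeta_t).$$

At $\zeta_t=K_tx$ and $\nu_t=x/e_t$, this expression is stationary in $(\zeta_t,\nu_t)$. It also has the same value and the same $x$-gradient as $x^\top K_tx$. The enlarged quadratic polynomial therefore has a stationary point with value $\varphi_v$.

Its coefficients are affine in $e_t$, $e_ta_t$ and $e_tb_t$. These are the probabilities, given $W=w$, of the events $\{T=t\}$, $\{T=t,O^*=1\}$ and $\{T=t,O^*=0\}$. Replacing them by the indicators of these events defines a symmetric matrix $Q_v$ for which the polynomial equals $\theta^\top E(Q_v\mid w)\theta$, where $\theta=(x,\zeta_0,\zeta_1,\nu_0,\nu_1)$.

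Let $\theta_v(w)$ be the stationary point just found. Stationarity says that all coordinates of $E(Q_v\mid w)\theta_v(w)$ except the first vanish. The first then equals the value $\varphi_v(w)$. Finally, $\theta_v$ is a polynomial with bounded coefficients in $p_t$, $\pi_o$, $1/\pi_o$, $1/e_t$ and the real and imaginary parts of $k_t$. Hence $\|\theta_v\|_{C^s}\le C$. ∎

### 6.3 Proof of Lemma 2

Write $\Sigma_y=E\,yy^*$. The quantity $[y]$ is the Schatten 4-norm of the operator $\phi\mapsto E(\phi y)$ on square-integrable random variables, so it is a norm. It has four further properties.

(a) For deterministic $K$, $[Ky]\le\|K\|[y]$. For deterministic $y$, $[y]=\|y\|$.

(b) If $E\,y_jy_k^*=0$ for $j\ne k$, then $[\sum y_k]^2\le\sum[y_k]^2$, because the matrices $\Sigma_{y_k}$ add.

(c) If $y$ and $y'$ are independent, then $E|y^\top y'|^2=\operatorname{tr}(\overline{\Sigma_y}\,\Sigma_{y'})\le[y]^2[y']^2$.

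(d) If $K$ is real and independent of $y$, then $\Sigma_{Ky}=E(K\Sigma_yK^\top)=\Sigma_{(EK)y}+\Sigma_{(K-EK)y}$. The Hilbert–Schmidt norm is monotone on positive semidefinite matrices, so

$$\max\{\|EK\|,\ \sigma(K-EK)\}\le\sigma(K)\le\|E(K\otimes K)\|^{1/2}. \tag{7}$$

Since $[\cdot]$ is a norm, $\sigma$ is also subadditive.

*Stability.* Let $\xi_k=I_0(B_k-B)y_{k-1}$ and $V=I+\mathrm i\gamma I_0BI_0$. The $\xi_k$ are martingale differences with $[\xi_k]\le\sigma_0[y_{k-1}]$. Because $y_0^\top y_k=1$, the error $y_k-y_*$ lies in the range of $I_0$, and

$$y_k-y_*=V(y_{k-1}-y_*)+\mathrm i\gamma I_0By_*+\mathrm i\gamma\xi_k .$$

Since $B$ is real and symmetric, $\|V\|^2\le1+\gamma^2\sigma_0^2\le1+1/(16N)$. Thus $\|V^k\|\le2$ for $k\le N$. Also $\|y_0-y_*\|=\|I_0y_*\|\le R$ and $\|I_0By_*\|\le\delta$.

Put $Y=\max_{k\le N}[y_k]$, which is finite. Solving the recursion and using (a) and (b) gives

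$$[y_k-y_*]\le2R+2N\gamma\delta+2\gamma\sigma_0\sqrt N\,Y\le2R+2+Y/2 .$$

As $R\ge1$, it follows that $Y\le 6R+4\le10R$. In particular, $[\bar y]$ and $[\bar y']$ are at most $10R$.

*The residual.* Summing (4) gives $y_N-y_0=\mathrm iN\gamma I_0B\bar y+\mathrm i\gamma\sum_k\xi_k$. Therefore

$$[I_0B\bar y]\le\frac{10R+1+10R/4}{N\gamma}\le14R\Big(\frac{4\sigma_0}{\sqrt N}+\delta\Big).$$

The same bound holds for $\bar y'$.

*The estimate.* We have the identity

$$\bar y^\top\hat B\bar y'-\psi=(\bar y-y_*)^\top I_0B\bar y'+(By_*-\psi y_0)^\top\bar y'+\bar y^\top(\hat B-B)\bar y'.$$

By (b) and (7), $[(\hat B-B)\bar y']\le10R\sigma_0/\sqrt N$. By (c), the three terms on the right have $L^2$ norms at most

$$154R^2\Big(\frac{4\sigma_0}{\sqrt N}+\delta\Big),\qquad 10R\delta,\qquad \frac{100R^2\sigma_0}{\sqrt N}.$$

Adding them proves the lemma. ∎

### 6.4 Proof of Lemma 3

On $\mathcal S_s$ we have $\|q\|_{C^s}\le C$. For a subsample, let $\hat q_K$ be the vector whose coordinate $z$ is the subsample average of $\Pi_K(\cdot,W)1\{(T,O^*)=z\}$. It is unbiased for $\Pi_Kq$.

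*The pilot.* Take $2^J\asymp n^{1/(2s+d)}$ and $\epsilon=2^{-Js}$. Compute $\tilde q=\hat q_J$ on the first half of the sample, and put $g=q-\tilde q$. For a level-$J$ cube $I$, let $\|\cdot\|_I$ be the $C^s$ norm after rescaling $I$ to the unit cube.

Taylor's theorem gives $\|q-\Pi_Jq\|_I\le C\epsilon$. The coefficients of the rescaled polynomial $\tilde q-\Pi_Jq$ are centered averages of variables with size and variance at most $C2^{Jd}$. Since $2^{Jd}/n\asymp\epsilon^2$, Bernstein's inequality gives

$$E\|g\|_I^{a}\le C_a\epsilon^a\qquad\text{for every }a\ge1. \tag{8}$$

Let $\Psi_l=\int F^{(l)}(\tilde q)[g,\dots,g]/l!$. The term $\Psi_0$ is computable. By (8), $\Psi-\sum_{l\le l_0}\Psi_l$ has $L^2$ norm $O(\epsilon^{l_0+1})$.

*The linear term.* Estimate $\Psi_1$ by the second-half average of $\partial_{(T,O^*)}F(\tilde q(W))$ minus $\int F'(\tilde q)\tilde q$. The error equals the second-half average of $\phi_P$, plus a term of $L^2$ norm $O(\epsilon/\sqrt n)$.

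*The terms $l=2,3$.* Split the second half into $l$ nearly equal parts. For $K\ge J$, put

$$\hat\Psi_l=\frac1{l!}\int F^{(l)}(\tilde q)\big[\hat q^{(1)}_K-\tilde q,\dots,\hat q^{(l)}_K-\tilde q\big].$$

Write $\hat q_K^{(i)}-\tilde q=g-\rho+\xi_i$, where $\rho=q-\Pi_Kq$ and $\xi_i$ is centered. Expand the product, and note that $\|\rho\|_\infty\le C2^{-Ks}\le C\epsilon$. Besides $\Psi_l$, there are three kinds of terms.

- *No $\xi_i$ and at least two factors $\rho$.* By (8), the $L^2$ norm is $O(\epsilon^{l-2}2^{-2Ks})$.
- *No $\xi_i$ and one factor $\rho$.* The term is a multiple of $\int\rho^\top k=\int\rho^\top(k-\Pi_Kk)$, with $k=F^{(l)}(\tilde q)[g,\dots,g,\cdot]$. On $I$, the rescaled form of (5) bounds $|k-\Pi_Kk|$ by $C2^{-(K-J)s}(1+\|g\|_I)^{s_0+1}\|g\|_I^{l-1}$. By (8) and Minkowski's inequality, the $L^2$ norm is again $O(\epsilon^{l-2}2^{-2Ks})$.
- *Exactly $j\ge1$ factors $\xi_i$.* The term has the form $\int k[\xi_1,\dots,\xi_j]$, where $k$ is fixed given the pilot and $E\int|k|^2\le C\epsilon^{2(l-j)}$. Given the pilot, it is an average of uncorrelated terms indexed by $j$-tuples of patients. Before centering, a tuple contributes only if its members share a level-$K$ cube $I'$. For each $I'$ this has probability at most $C2^{-Kdj}$, and the squared contribution is at most $C2^{Kd(2j-1)}\int_{I'}|k|^2$. Centering does not increase the second moment, which is therefore at most $C\epsilon^{2(l-j)}2^{Kd(j-1)}n^{-j}$.

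Together these give

$$E(\hat\Psi_l-\Psi_l)^2\le C\epsilon^{2(l-2)}2^{-4Ks}+C\sum_{j=1}^l\epsilon^{2(l-j)}2^{Kd(j-1)}n^{-j}. \tag{9}$$

*Part (1).* Put $x=s/d$ and $r_n=n^{-4x/(1+4x)}\ge n^{-1/2}$. Use $l_0=3$, so that the Taylor remainder is $O(\epsilon^4)=O(r_n)$. Choose $2^{Kd}\asymp n^2r_n^2$ for $l=2$, and $2^{Kd}\asymp n^{3/2}r_n$ for $l=3$. In both cases $K\ge J$ for large $n$, and the sum in (9) is $O(r_n^2)$.

For $l=2$ we have $2^{-2Ks}\asymp r_n$. For $l=3$ we have $\epsilon2^{-2Ks}\asymp r_nn^{-a}$, where

$$a=x\Big(1+\frac1{1+2x}-\frac2{1+4x}\Big)>0 .$$

So the right side of (9) is $O(r_n^2)$ in both cases.

*Part (2).* Use $l_0=2$ and $2^{Kd}\asymp n/\log n$. Since $s>d/4$, we have $\epsilon^3=o(n^{-1/2})$ and (9) is $o(1/n)$. Exchange the two halves and average the two estimates. ∎

### 6.5 Proof of Theorem 1: upper bounds

We start with part (3). On $\mathcal S_s$, the vector $q(w)$ lies in a compact set on which the four coordinates with an observed outcome are at least $\kappa^4$. Near this set, $fH(a_1/a_0,b_1/b_0)$ is a smooth function of $q$. Multiply it by a smooth cutoff and apply Lemma 3.

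For the other parts, fix $v$ in Lemma 1. Write $Q=Q_v(T,O^*)$, $\bar Q(w)=f(w)E(Q\mid w)$ and $\psi_v=\int f\varphi_v$. We have $\|\bar Q\|_\infty\le C$ on $\mathcal B_s$ and $\|\bar Q\|_{C^s}\le C$ on $\mathcal S_s$. All constants below are uniform in $v$.

*The matrices.* Let $J\ge1$ and $\lambda_j=(j+1)2^{-js}$. For square-integrable vector functions $x,y$, one patient defines the operators

$$\langle x,B^{jk}y\rangle=\lambda_j\lambda_k\times\begin{cases}\Delta_jx(W)^\top Q\,\Delta_ky(W),& j+k\le2J,\\[2pt] \int\Pi_J(w,W)\,\Delta_jx(w)^\top Q\,\Delta_ky(w)\,dw,&2J<j+k\le3J,\\[2pt] 0,&j+k>3J.\end{cases}$$

Let $\mathcal H$ be the finite-dimensional space of vector functions in the range of $\Pi_{3J}$ whose first coordinate is constant, with the $L^2$ inner product. Let $y_0=(1,0,\dots,0)^\top\in\mathcal H$. Let $B_1$ be the matrix, in an orthonormal basis of $\mathcal H$, of the form $\sum_{j,k}\langle x,B^{jk}y\rangle$. It is symmetric because $(B^{jk})^\top=B^{kj}$. Put $B=EB_1$.

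*The approximate solution.* Let $\eta=\sum_j\lambda_j^{-1}\Delta_j\theta_v$. By (5), $\|\eta\|^2\le C\sum_j(j+1)^{-2}\le C$. Since $\lambda_0=1$, the first coordinate of $\eta$ is $1$. So $y_*=\Pi_{3J}\eta$ lies in $\mathcal H$, with $\langle y_0,y_*\rangle=1$ and $\|y_*\|\le C$.

For $x\in\mathcal H$, the first coordinate of $\sum_j\lambda_j\Delta_jx$ is the constant $\langle x,y_0\rangle$. Lemma 1 therefore gives

$$\sum_{j,k}\lambda_j\lambda_k\int(\Delta_jx)^\top\bar Q\,\Delta_k\eta=\int\Big(\sum_j\lambda_j\Delta_jx\Big)^{\!\top}\bar Q\,\theta_v=\psi_v\langle x,y_0\rangle .$$

The quantity $\langle x,By_*\rangle$ is the same double sum with two changes. The matrix $\bar Q$ becomes $\Pi_J\bar Q$ when $2J<j+k\le3J$, and it becomes $0$ when $j+k>3J$. Since $\sum_{j+k>l}\lambda_j\lambda_k\le Cl^32^{-ls}$,

$$\|By_*-\psi_vy_0\|\le CJ^3\big(\|\bar Q-\Pi_J\bar Q\|_\infty2^{-2Js}+2^{-3Js}\big).$$

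By (5), we may take

$$\delta=CJ^32^{-3Js}\ \text{ on }\mathcal S_s,\qquad \delta=CJ^32^{-2Js}\ \text{ on }\mathcal B_s. \tag{10}$$

*The noise.* We apply the last inequality in (7) to each block. View unit elements $X,Y$ of $\mathcal H\otimes\mathcal H$ as functions of $(w,w')$. Put $X_j=(\Delta_j\otimes\Delta_j)X$ and $Y_k=(\Delta_k\otimes\Delta_k)Y$.

If $j+k\le2J$, then

$$\langle X,E(B^{jk}\otimes B^{jk})Y\rangle=\lambda_j^2\lambda_k^2\,E\{X_j(W,W)^\top(Q\otimes Q)\,Y_k(W,W)\}.$$

For a level-$j$ cube $I$, the function $X_j$ is a polynomial of bounded degree on $I\times I$. Equivalence of norms on polynomials gives

$$\int_I|X_j(w,w)|^2dw\le|I|\sup_{I\times I}|X_j|^2\le C2^{jd}\int_{I\times I}|X_j|^2 .$$

The same holds for $Y_k$ at level $k$. Sum over cubes, and use $f\le L$ and the Cauchy–Schwarz inequality. This yields $\sigma(B^{jk})\le C\lambda_j\lambda_k2^{(j+k)d/4}$.

If $2J<j+k\le3J$, the same inner product equals

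$$\lambda_j^2\lambda_k^2\iint X_j(w,w')^\top E\{\Pi_J(w,W)\Pi_J(w',W)\,Q\otimes Q\}\,Y_k(w,w')\,dw\,dw'.$$

The expectation is bounded by $C2^{2Jd}2^{-Jd}$. Hence $\sigma(B^{jk})\le C\lambda_j\lambda_k2^{Jd/2}$.

By subadditivity,

$$\sigma(B_1)\le C\sum_{l\le2J}(l+1)^32^{l(d/4-s)}+CJ^32^{J(d/2-2s)}.$$

We may therefore take

$$\sigma_0=\begin{cases}C,&s>d/4,\\ CJ^4,&s=d/4,\\ CJ^32^{J(d/2-2s)},&s<d/4.\end{cases} \tag{11}$$

*Conclusion.* Apply Lemma 2 with $N=\lfloor n/3\rfloor$ to obtain $\hat\psi_v$, which is continuous in $v$. Put $\hat\psi=\int\hat\psi_v\,dv$. Since $\psi_m=\int\psi_v\,dv$, Minkowski's inequality bounds the root mean squared error by $C(\sigma_0/\sqrt n+\delta)$. It remains to choose $J$ in (10) and (11).

- For part (1), take $2^{Js}\asymp n^{1/2}$. Then $\delta=o(n^{-1/2})$.
- For part (2), take $2^J\asymp n^{1/(2s+d)}$. Both terms are $O(J^3n^{-3s/(2s+d)})$.
- For part (4), take $2^J\asymp n^{1/d}$. Both terms are $O(J^3n^{-2s/d})$. ∎

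### 6.6 Proof of Theorem 1: lower bounds

*Reduction to two priors.* Suppose that two priors on the class give laws of the sample at total variation distance at most $1/2$. Suppose also that the prior means of $\psi_m$ differ by $\Gamma_n>0$, and that both prior variances are $o(\Gamma_n^2)$.

Given an estimator with maximal root mean squared error $R$, test between the priors by comparing it with the midpoint of the means. By Chebyshev's inequality, the two error probabilities sum to at most $32R^2/\Gamma_n^2+o(1)$. They must also sum to at least $1/2$. Hence $R_n\ge\Gamma_n/9$ for large $n$.

*Matching moments.* Let $D=\lceil\log n\rceil\ge3$. Markov's inequality states that $|g'(0)|\le2D^2\sup_{[0,1]}|g|$ for polynomials $g$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $[0,1]$ with total variation $\|\mu\|\le1$ and $\int g\,d\mu=g'(0)/(2D^2)$ for all such $g$.

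Let $\mathrm{Rad}$ be the uniform law on $\{-1,1\}$, and let $\delta_x$ denote a point mass. Define two laws for a pair $(\xi,\eta)$ by

$$\nu_\pm=\mu_\pm\otimes\mathrm{Rad}+\mu_\mp\otimes\delta_0+(1-\|\mu\|)\,\delta_{(0,0)}.$$

Their difference is $\nu=\mu\otimes(\mathrm{Rad}-\delta_0)$. The second factor annihilates $\eta^b$ unless $b\ge2$ is even, and the first annihilates $\xi^a$ for $2\le a\le D$. Thus

$$\int\xi^a\eta^b\,d\nu=0\quad(0\le b\le a\le D),\qquad \int\xi\eta^2\,d\nu=\frac1{2D^2}. \tag{12}$$

Partition $[0,1]^d$ into $k$ congruent cubes $I$. Under the two priors, draw the pairs $(\xi_I,\eta_I)$ independently from $\nu_+$ or from $\nu_-$.

**Lemma 4.** *Let $P_*$ be an observed law with $W$ uniform. Suppose that on $\{W\in I\}$ the observed law has density $1+\zeta(Z;\xi_I,\eta_I)$ with respect to $P_*$. Assume that $\zeta$ is affine in $(\xi,\xi\eta)$, that $E_*(\zeta\mid W\in I)=0$, and that $|\zeta|\le\zeta_0$ with $n\zeta_0^2\le k$. Then the two laws of the sample are at total variation distance at most $k/\sqrt{D!}$.*

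*Proof.* The cubes containing the patients have the same joint law for all parameter values. Given these cubes, each mixture is a product over $I$.

Consider a cube with $N$ patients, and let $L_\pm$ be its two mixture densities with respect to the conditional law under $P_*$. Put $\varrho=E_*\{\zeta(Z;\xi,\eta)\zeta(Z;\xi',\eta')\mid W\in I\}$. Then

$$E_*(L_+-L_-)^2=\iint(1+\varrho)^N\,d\nu\,d\nu\le4\sum_{j>D}\binom Nj\zeta_0^{2j}.$$

The terms with $j\le D$ vanish by (12), because $\varrho^j$ is a polynomial of degree at most $j$ in $(\xi,\xi\eta)$.

Since $E\binom Nj\le(n/k)^j/j!$, the last bound has expectation at most $4/D!$. Each cube therefore contributes at most $1/\sqrt{D!}$ to the expected total variation distance. Sum over cubes. ∎

The bound in Lemma 4 tends to zero when $k\le Cn$.

In the constructions below, fix a nonzero smooth bump with values in $[0,1]$, supported in the interior of the lower half of the unit cube. Let $\chi$ equal a rescaled copy of it on each cube $I$. The integrals $\int\chi^j$ are positive constants. Put $\epsilon=c_0k^{-s/d}$. A function equal to $\epsilon x_I\chi$ on each $I$, with $|x_I|\le1$, has $C^s$ norm at most $Cc_0$. For a small enough $c_0\le1$, all the laws below therefore belong to the stated classes. We always take $e_t=1/2$.

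*Part (2).* Since $G_m$ is analytic and not affine, there is $p_*\in(2/5,3/5)$ with $G_m''(p_*)\ne0$. Take $k=\lceil n^{1/(2s+d)}\rceil^d$, so that $n\epsilon^2\le k$. Let $f=1$, and on each cube use (2) with

$$u=\epsilon\,\xi_I\chi,\qquad p=p_*+\epsilon\,\eta_I\chi .$$

These laws lie in $\mathcal S_s$ and have $\tau\ge0$.

Let $P_*$ be the observed law at $u=0$. By (3), $\zeta=0$ in the control arm. In the treated arm, $\zeta$ equals $u(1-p)$, $-up$ or $-u(1-2p)/2$, according to whether $O^*$ is $1$, $0$ or missing. So Lemma 4 applies with $\zeta_0=\epsilon$.

We have $\psi_m=\int\Phi(u,p)$, where $\Phi(u,p)=m\{p,p+up(1-p)\}$. Here $\Phi(0,p)=0$ and $\partial_u\Phi(0,p)=G_m(p)$. The cubic Taylor polynomial of $\Phi$ at $(0,p_*)$ thus contains only monomials $u^a(p-p_*)^b$ with $a\ge1$. The only one with $b>a$ is $u(p-p_*)^2$, and its coefficient is $G_m''(p_*)/2$. By (12), the prior means differ by

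$$\Gamma_n=\frac{|G_m''(p_*)|\int\chi^3}{4D^2}\,\epsilon^3+O(\epsilon^4)\asymp(\log n)^{-2}\,n^{-3s/(2s+d)}.$$

The cubes make independent contributions of size $O(\epsilon/k)$, so both prior variances are $O(\epsilon^2/k)$. This is $o(\Gamma_n^2)$ because $k\epsilon^4\asymp k^{1-4s/d}$ grows as a power of $n$. This proves part (2).

*A one-parameter family.* For parts (3) and (4) we need a smooth curve $x\mapsto(p_0,p_1,\pi_0,\pi_1)$, defined near $x=0$, with two properties. The probabilities (1) are affine in $x$, and $\Phi(x)=m(p_0,p_1)$ has $\Phi''(0)\ne0$.

If $m$ is not affine, its Hessian is nonzero somewhere in $(2/5,3/5)^2$, by analyticity. Take $\pi_0=\pi_1=1$, and move $(p_0,p_1)$ along a line through that point in a direction with nonzero second derivative.

If $m$ is affine, it is a nonzero multiple of $p_1-p_0$. Use (2) with $u=1/10$ and $p=1/2+x$. This case is of difference type, so it does not arise in part (3).

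In both cases, let $P_*$ be the observed law with $f=1$ and $x=0$.

*Part (4).* Take $k=\lceil(4n)^{1/d}\rceil^d$ and $x=\epsilon\eta_I\chi$. Let $f=\xi_I$ on the lower half of $I$ and $f=2-\xi_I$ on the upper half.

The density with respect to $P_*$ is $\xi_I\{1+\epsilon\eta_I\chi\,g(T,O^*)\}$ on the lower half, for a fixed bounded centered function $g$. On the upper half it is $2-\xi_I$. So Lemma 4 applies with $\zeta_0=2$ for large $n$. Moreover,

$$\psi_m=\Phi(0)+\sum_I\xi_I\int_I\{\Phi(\epsilon\eta_I\chi)-\Phi(0)\}.$$

By (12),

$$\Gamma_n=\frac{|\Phi''(0)|\int\chi^2}{4D^2}\,\epsilon^2+O(\epsilon^3)\asymp(\log n)^{-2}n^{-2s/d}.$$

The prior variances are $O(\epsilon^2/k)=o(\Gamma_n^2)$.

*Part (3).* Take $f=1$ and $k=\lceil n^{2/(4s+d)}\rceil^d$. Compare $x=0$ with $x=\epsilon\eta_I\chi$, where the $\eta_I$ are now independent uniform signs. Let $\eta'$ be an independent copy of $\eta$, and put $C_1=E_*g^2\int\chi^2$. The second moment of the mixture likelihood ratio is

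$$E\Big(1+\frac{C_1\epsilon^2}{k}\sum_I\eta_I\eta_I'\Big)^n\le\exp\Big(\frac{C_1^2n^2\epsilon^4}{2k}\Big)\le\exp(C_1^2c_0^4/2).$$

For small $c_0$, the total variation distance is at most $1/2$. Here $\Gamma_n\asymp\epsilon^2\asymp n^{-4s/(4s+d)}$, and the prior variances are $O(\epsilon^2/k)=o(\Gamma_n^2)$. No outcome is missing in this construction.

*Part (1).* Take $f=1$ and $\pi_0=\pi_1=1$. Since $m$ is analytic and non-constant, it has a nonzero directional derivative at some point of $(2/5,3/5)^2$. Compare two constant pairs $(p_0,p_1)$ at distance $c/\sqrt n$ in that direction. For small $c$, the total variation distance is at most $1/2$, and $\Gamma_n\asymp n^{-1/2}$. ∎

### 6.7 Proofs of Theorem 2 and the corollaries

*Theorem 2(1).* Apply Lemma 3(2) to the function $F$ constructed at the start of Section 6.5. Under $P_{\xi/\sqrt n,p}$, equation (3) shows that $q$ converges to a constant vector that does not depend on $(\xi,p)$. The functions $\phi_P$ are bounded and continuous in $q$. The Lindeberg theorem then gives the same centered normal limit, possibly degenerate, for every $(\xi,p)$.

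*Theorem 2(2).* For $x\in\mathbb R^2$, consider the observed laws with $f=1$, $e_t=1/2$ and

$$a_0=b_0=\frac14,\qquad a_1=\frac{1+x_1/\sqrt n}4,\qquad b_1=\frac{1-x_2/\sqrt n}4 .$$

This multinomial family is locally asymptotically normal, with some information matrix $\mathcal I$. By (3), $P_{\xi/\sqrt n,p}$ corresponds to $x=\xi(1-p,p)$, and under it $\sqrt n\,\psi_m\to\xi G_m(p)$.

Suppose that $\hat\psi$ is regular at the null. Under $x=0$, along a subsequence, $\sqrt n\hat\psi$ and the normalized score converge jointly to some $(S,V)$ with $V\sim N(0,\mathcal I)$. By Le Cam's third lemma, the characteristic function of $\sqrt n\hat\psi$ under $x$ converges along this subsequence to

$$\Xi_t(x)=E\exp(\mathrm itS+x^\top V-x^\top\mathcal Ix/2).$$

This limit is differentiable in $x$. Regularity gives

$$\Xi_t\{\xi(1-p,p)\}=e^{\mathrm it\xi G_m(p)}\,\Xi_t(0).$$

Choose $t\ne0$ with $\Xi_t(0)\ne0$, and differentiate at $\xi=0$:

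$$\mathrm it\,G_m(p)\,\Xi_t(0)=(1-p)\,\partial_1\Xi_t(0)+p\,\partial_2\Xi_t(0).$$

So $G_m$ is affine on $(2/5,3/5)$, and by analyticity on $(0,1)$. This contradicts the definition of difference type.

*Corollary 1.* Here $G_m(p)=h'(0)\,p(1-p)\,\ell'(p)$. It is affine exactly when $\ell'(p)=a/p-b/(1-p)$ for some $a,b$. In that case

$$m=h\Big(a\log\frac{p_1}{p_0}+b\log\frac{1-p_1}{1-p_0}\Big),$$

which is of ratio type. The symmetry $\ell(1-p)=-\ell(p)$ then forces $b=-a$ and a zero additive constant. The last claim follows from parts (2) and (3) of Theorem 1, because $3s/(2s+d)<4s/(4s+d)$ for $s<d/4$.

*Corollary 2.* Under MAR, $p_t=a_t/(a_t+b_t)$. If $|\tau|\ge\kappa$, then $|\det M|\ge\kappa^3$ and $p_t=(a_t,0)M^{-1}(1,1)^\top$. In either subclass, $f\,m(p_0,p_1)$ is a smooth function of $q$ near the compact set of its possible values. Multiply by a smooth cutoff and apply Lemma 3(1). ∎
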